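\documentclass[aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Locality of the free energy of principal minors: A sharp threshold at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum of the $\beta$th powers of the principal minors of a positive semidefinite matrix is the partition function of a repulsive lattice gas with nonlocal interactions. A cavity solution has been proposed for diagonally dominant, locally tree-like matrices. It presupposes that the free energy is fixed by the local structure of the matrix, and we determine how far this is true without diagonal dominance. On matrices with bounded norm and a bounded number of nonzero elements per row, the free energy density is determined by the local structure if and only if $\beta\le2$. In this range, if the spectrum is also bounded away from zero, the exact cavity marginals satisfy the cavity equations and give the free energy up to errors that are exponentially small in the girth. The same holds when the nodes of the graph carry blocks of bounded size. For every $\beta>2$ we construct two families of sparse, well-conditioned block matrices with identical tree-like neighborhoods and different free energies. One of them has long-range order. For diagonally dominant matrices the positive results extend to $\beta\le1+\sqrt3$.
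\end{abstract}

\maketitle

\section{Introduction}\label{S0}

The principal minors of a positive semidefinite matrix are the squared volumes spanned by subsets of a family of vectors. Raising them to a power $\beta$ gives a Gibbs measure on subsets, which at $\beta=1$ is a determinantal point process \cite{KT}. The partition function, the sum of powers of principal minors (SPPM), also enters the R\'enyi entropies of fermionic systems \cite{NRR}.

Ramezanpour and Rajabpour \cite{RR} derived cavity equations for the SPPM. They expected the equations to be asymptotically exact for diagonally dominant (DD) matrices on locally tree-like graphs. They saw no finite-temperature transition in the DD matrices they studied, attributed this to diagonal dominance, and asked what transitions a general positive matrix can have. This leaves open whether the method can be justified, and at which temperatures diagonal dominance can be dropped.

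The closest rigorous results concern algorithms. For $\beta\le1$ the weights are log-concave and can be sampled efficiently \cite{ALOV,CCCYZ}. Chen and Liu \cite{CL} proved a Poincar\'e inequality for products of two weights that satisfy a curvature condition. They also gave an approximation scheme for products of two determinantal processes, which includes the SPPM at $\beta=2$. On the other side, Ohsaka \cite{Ohsaka} showed that the SPPM is hard to approximate for $\beta\ge10^{10^{13}}$. These results neither evaluate the free energy nor compare it on different graphs. For Ising models under a spectral condition, locality of the free energy was studied by Montanari and Ren \cite{MR}.

Here we show that the free energy of sparse positive matrices of bounded norm is a local quantity exactly when $\beta\le2$. For such $\beta$ we prove the Bethe formula of Ref.~\cite{RR}, with an exponential rate in the girth, for all sparse matrices whose spectrum lies in a fixed interval of positive numbers. No weak coupling, homogeneity or randomness is assumed. For every $\beta>2$ we construct matrices that have the same local structure, a tree of blocks, but different free energies. No calculation on the tree can be right for both. Finally, diagonal dominance does help: for DD matrices our positive results hold up to $\beta=1+\sqrt3$.

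Our starting point is the inequality of Chen and Liu, whose short proof we reproduce for our weights. Bounded susceptibility for $\beta\le2$ follows from it at once and should be credited to them. The contributions of this paper are the Bethe formula, locality, the matching example, and the larger range for DD matrices. The proofs also borrow the derivation of cavity equations from decorrelation \cite{CP}, the interpolation of the Bethe functional \cite{DMS}, and the field dynamics with its entropy estimate \cite{CFYZ,AJKPV,CE}. The example uses the familiar ordering of the hard-core gas on bipartite expanders \cite{DFJ,SS}. The new step there is to realize that gas with minors at any power above two.

Section~\ref{S1} gives the definitions and the theorems. Section~\ref{S2} proves the positive results and Sec.~\ref{S3} constructs the example. We conclude in Sec.~\ref{S4}. The appendices contain the Poincar\'e inequality (\ref{app:P}), the estimate for DD matrices (\ref{app:DD}), the decay of correlations (\ref{app:decay}), the entropy estimate (\ref{app:ent}), and a computation with random orthogonal matrices (\ref{app:haar}).

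\section{Definitions and statement of the results}\label{S1}

Let $\A$ be a real symmetric positive semidefinite $N\times N$ matrix and let $\beta>0$. A configuration is a set $S$ of indices, with $c_i=1$ for $i\in S$ and $c_i=0$ otherwise. We write $\A_S$ for the principal submatrix, with $\det\A_\emptyset=1$, and define
\begin{align}
Z=\sum_S(\det\A_S)^\beta,\qquad P(S)=\frac{(\det\A_S)^\beta}{Z},\qquad \phi(\A)=\frac1N\ln Z .
\end{align}
The free energy density is $-\phi/\beta$. With $\sigma_i=2c_i-1$, the two susceptibilities of Ref.~\cite{RR} are
\begin{align}
\chi=\frac1N\sum_{i<j}\Cov(\sigma_i,\sigma_j),\qquad \chi_{SG}=\frac1N\sum_{i<j}\Cov(\sigma_i,\sigma_j)^2 .
\end{align}
The matrix is DD if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. We call the pair $(\A,\beta)$ \emph{admissible} if
\begin{align}
\beta\le2,\qquad\text{or}\qquad \A\text{ is DD and }\beta\le1+\sqrt3 .
\end{align}

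An interaction graph of $\A$ is a graph on the indices in which $i\ne j$ are adjacent whenever $A_{ij}\ne0$. The $r$-neighborhood of $i$ is the ball of radius $r$ around $i$, rooted at $i$, together with the matrix elements on it. A sequence of matrices \emph{converges locally} if, for every $r$, the law of the $r$-neighborhood of a uniformly chosen index converges weakly \cite{BS}.

We write the cavity equations for blocks of indices. Let the indices be partitioned into blocks $B_a$, labeled by the nodes of a \emph{block graph} $\mathcal G$, such that the block $\A_{ab}$ vanishes unless $a=b$ or $b$ belongs to the set $\partial a$ of neighbors of $a$. For positive definite $\A$, let $G^S$ be $\A_S^{-1}$ padded with zeros to size $N$. Let $P^b$ be $P$ conditioned on $S\cap B_b=\emptyset$. The \emph{exact cavity marginal} $M_{a\to b}$ is the law of the diagonal block $G^S_{aa}$ under $P^b$.

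For $T\subseteq B_a$ and incoming matrices $u=(u_k)_{k\in\partial a}$, put
\begin{align}
R_T^{a}(u)=\Big(\A_{aa}-\sum_{k\in\partial a}\A_{ak}u_k\A_{ka}\Big)_T ,
\end{align}
and let $R_T^{a\to b}(u)$ be the same expression without the term $k=b$. The updated marginal $\hat M_{a\to b}$ is defined on test functions $F$ by
\begin{align}\label{BP}
\int F\,d\hat M_{a\to b}=\frac1{z_{a\to b}}\sum_{T\subseteq B_a}\int(\det R_T^{a\to b})^\beta\,F\big((R_T^{a\to b})^{-1}\big)\prod_{k\in\partial a\setminus b}M_{k\to a}(du_k),
\end{align}
where $z_{a\to b}$ normalizes and the inverse is padded with zeros. The cavity equations are $M_{a\to b}=\hat M_{a\to b}$. The Bethe estimate is
\begin{align}
N\phi_{\rm B}&=\sum_a\ln z_a-\sum_{(ab)}\ln z_{ab},\label{Bethe}\\
z_a&=\sum_{T\subseteq B_a}\int(\det R_T^a)^\beta\prod_{k\in\partial a}M_{k\to a}(du_k),\label{za}\\
z_{ab}&=\int\Delta(u,u')^\beta M_{a\to b}(du)M_{b\to a}(du'),\qquad \Delta(u,u')=\det(I-\A_{ab}u'\A_{ba}u).\label{zab}
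\end{align}
By Sylvester's identity $z_{ab}=z_{ba}$. For blocks of size one these are the higher-level Bethe equations and the free energy of Ref.~\cite{RR}, in the variable $u=c_iv_{i\to j}$. We compare laws in the Wasserstein distance $W$, the largest difference between averages of a 1-Lipschitz function.

\begin{theorem}[Bethe formula]\label{T1}
Fix $\beta$, $K$, $\ell$ and $0<m_-\le m_+$. There are constants $C,\xi>0$ with the following property. Let $(\A,\beta)$ be admissible, with the spectrum of $\A$ in $[m_-,m_+]$. Let the blocks have size at most $\ell$, and let $\mathcal G$ have degrees at most $K$ and no cycle shorter than $g$, where $g\ge C$. Then the determinants in Eqs.~(\ref{BP})--(\ref{zab}) are positive on the supports of the exact cavity marginals, and these marginals satisfy
\begin{align}
\max_{a\to b}W(M_{a\to b},\hat M_{a\to b})\le Ce^{-g/\xi},\qquad |\phi(\A)-\phi_{\rm B}|\le Ce^{-g/\xi}.
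\end{align}
\end{theorem}

The exact marginals could still depend on the global structure of the graph. The next theorem shows that the resulting free energy does not. It allows singular matrices and short cycles.

\begin{theorem}[Locality]\label{T2}
Fix $\beta$, $K$, $m_+$ and $\epsilon>0$. There are a radius $\rho$ and a bounded continuous function $\Phi$ of $\rho$-neighborhoods such that
\begin{align}
\Big|\phi(\A)-\frac1N\sum_i\Phi(\text{$\rho$-neighborhood of }i)\Big|\le\epsilon
\end{align}
whenever $(\A,\beta)$ is admissible, $\|\A\|\le m_+$, and the interaction graph has degrees at most $K$. Hence $\phi$ converges along every locally convergent sequence of such matrices, and its limit depends only on the local limit.
\end{theorem}

\begin{theorem}[Sharpness]\label{T3}
For every $\beta>2$ there are two sequences of matrices $\A_j$ and $\A'_j$ with the following properties. Their spectra lie in a fixed interval $[m_-,m_+]\subset(0,\infty)$. Their blocks have bounded size, and their block graphs have degrees at most $6$ and diverging girth. Both sequences converge locally to the same limit, but
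\begin{align}
\liminf_{j\to\infty}\,[\phi(\A'_j)-\phi(\A_j)]>0,\qquad \liminf_{j\to\infty}\frac{\chi_{SG}(\A'_j)}{N'_j}>0,
\end{align}
where $N'_j$ is the size of $\A'_j$.
\end{theorem}

\section{The admissible range of temperatures}\label{S2}

We need the measures $P_\lambda(S)\propto(\det\A_S)^\beta\prod_{i\in S}\lambda_i$ with fugacities $\lambda_i>0$. Conditioning on absent indices replaces a positive definite $\A$ by a principal submatrix, and conditioning on present indices replaces it by a Schur complement. Both operations preserve the spectral bounds $m_\pm$ and diagonal dominance, and therefore admissibility. We write $\kappa=m_+/m_-$ and $\nabla_iF(S)=F(S\cup i)-F(S\setminus i)$. The constants $C$ and $\xi$ may change from line to line, and depend only on $\beta,K,\ell,m_\pm$.

Singular matrices are handled by the bound
\begin{align}\label{reg}
0\le\phi(\A+\delta I)-\phi(\A)\le\delta^\beta+\beta\delta\qquad(\delta>0).
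\end{align}
To see this, add $\delta$ to one diagonal element at a time. Each pair $(x_0,x_1)=(\det\A_{S\setminus i},\det\A_{S\cup i})$ becomes $(x_0,x_1+\delta x_0)$. Then $x_0^\beta+x_1^\beta$ grows by a factor of at most $1+\delta^\beta$ if $\beta\le1$, and at most $(1+\delta)^\beta$ if $\beta\ge1$.

\subsection{Fluctuations and correlations}\label{S21}

\begin{lemma}\label{LP}
Let $(\A,\beta)$ be admissible. Under $P$, every function $F$ satisfies
\begin{align}\label{P1}
\Var F\le\max(1,\|\A\|)\sum_i\langle(\nabla_iF)^2\rangle .
\end{align}
If the spectrum lies in $[m_-,m_+]$, then under $P_\lambda$, for all fugacities,
\begin{align}\label{P2}
\Var F\le\kappa\sum_i\langle c_i(\nabla_iF)^2\rangle .
\end{align}
\end{lemma}

The proof is in Appendices~\ref{app:P} and \ref{app:DD}. By Eq.~(\ref{P1}) the covariance matrix of the $\sigma_i$ has norm at most $4\max(1,\|\A\|)$. Its trace is at most $N$. So for every admissible pair, sparse or not,
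\begin{align}\label{chi}
|\chi|\le2\max(1,\|\A\|),\qquad \chi_{SG}\le2\max(1,\|\A\|).
\end{align}

Next let $d$ be an integer-valued pseudometric on the indices such that $A_{ij}=0$ when $d(i,j)>1$. We will use distances between indices or between their blocks, truncated at a large value. For a nonempty index set $J$ define
\begin{align}
\|F\|_J=\max_S\sum_le^{d(l,J)/\kappa}|\nabla_lF(S)| .
\end{align}
The weight for adding index $i$ is
\begin{align}
w_i(S)=\Big(\frac{\det\A_{S\cup i}}{\det\A_{S\setminus i}}\Big)^\beta=(G^{S\cup i}_{ii})^{-\beta}\in[m_-^\beta,m_+^\beta].
\end{align}

\begin{lemma}\label{LD}
Let the spectrum of $\A$ lie in $[m_-,m_+]$.

(a) We have $|G^S_{ij}|\le Ce^{-d(i,j)/\kappa}$. If $S$ and $S'$ agree within distance $r$ of $i$, then $|G^S_{ij}-G^{S'}_{ij}|\le Ce^{-r/\kappa}$ for all $j$.

(b) If $d(i,j)=0$, then $\|G_{ij}\|_{\{i\}}\le C$. Moreover, there is a constant $C_0\ge1$ with $\sum_ie^{d(i,l)/\kappa}|\nabla_lw_i(S)|\le C_0$ for all $l$ and $S$.

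(c) If $(\A,\beta)$ is admissible and all $\lambda_i\le1$, then under $P_\lambda$
\begin{align}
|\Cov(F,F')|\le C\|F\|_J\|F'\|_{J'}\,e^{-d(J,J')/\xi}.
\end{align}
\end{lemma}

This is proved in Appendix~\ref{app:decay}. The decay rate need not beat the exponential growth of the graph. We therefore cannot sum the bound over the boundary of a ball, as one would in an argument by uniqueness of the Gibbs state. The two proofs below avoid such sums.

\subsection{The Bethe formula}\label{S22}

We prove Theorem~\ref{T1}. Introduce a common fugacity $\lambda\in(0,1]$, which inserts a factor $\lambda^{|T|}$ in Eqs.~(\ref{BP}) and (\ref{za}). The support of $M_{k\to a}$ is the finite set
\[
\mathcal U_{k\to a}=\{G^S_{kk}:S\cap B_a=\emptyset\}\subset\{u:0\preceq u\preceq I/m_-\},
\]
which does not depend on $\lambda$. We write $O(\eta)$ for a quantity bounded by $Ce^{-g/\xi}$, uniformly in $\lambda$. In Steps 1--3 we fix a node $a$ and apply Lemma~\ref{LD} to the matrix with $B_a$ removed. The pseudometric is the distance between blocks in $\mathcal G\setminus a$, truncated at $g$. Distinct neighbors of $a$ are then at distance at least $g-2$.

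\emph{Step 1: Schur complements.} For $S$ disjoint from $B_a$ and $T\subseteq B_a$, let
\begin{align}
\tilde R_T(S)=\Big(\A_{aa}-\sum_{k,k'\in\partial a}\A_{ak}G^S_{kk'}\A_{k'a}\Big)_T .
\end{align}
This matrix has its spectrum in $[m_-,m_+]$, and
\begin{align}\label{schur}
\det\A_{S\cup T}=\det\A_S\,\det\tilde R_T(S),\qquad G^{S\cup T}_{aa}=\tilde R_T(S)^{-1}.
\end{align}
By Lemma~\ref{LD}(a) the terms with $k\ne k'$ are small, so
\begin{align}\label{Rapprox}
\tilde R_T(S)=R^a_T\big((G^S_{kk})_{k\in\partial a}\big)+O(\eta).
\end{align}

Now take arbitrary points $u_k=G^{S_k}_{kk}\in\mathcal U_{k\to a}$. The balls of radius $\lfloor(g-3)/2\rfloor$ around the neighbors $k$ are disjoint, so one set $S$ agrees with each $S_k$ on the ball around $k$. Then $G^S_{kk}=u_k+O(\eta)$. For large $g$ it follows that, on the whole product of the supports,
\begin{align}\label{Rpos}
\tfrac12m_-I\preceq R^a_T(u)\preceq R^{a\to b}_T(u)\preceq m_+I .
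\end{align}
The determinant identity
\begin{align}\label{detid}
\det R^a_T=\det R^{a\to b}_T\;\Delta\big((R_T^{a\to b})^{-1},u_b\big)
\end{align}
gives $\Delta\ge(m_-/2m_+)^\ell$ on $\operatorname{supp}\hat M_{a\to b}\times\mathcal U_{b\to a}$. By Eqs.~(\ref{schur}) and (\ref{Rapprox}), each point of $\mathcal U_{a\to b}$ is within $O(\eta)$ of $\operatorname{supp}\hat M_{a\to b}$. Hence $\Delta\ge\Delta_0:=\frac12(m_-/2m_+)^\ell$ on $\mathcal U_{a\to b}\times\mathcal U_{b\to a}$. In particular, $z_a$, $z_{ab}$ and $z_{a\to b}$ lie between two positive constants.

\emph{Step 2: Independence in the cavity.} We claim that under $P^a$ the joint law of $(G^S_{kk})_{k\in\partial a}$ is within $W$-distance $O(\eta)$ of $\prod_kM_{k\to a}$.

Let $F_k=\exp(\mathrm i\,\zeta_k\cdot G^S_{kk})$. Lemma~\ref{LD}(b) gives $\|F_k\|_{B_k}\le C|\zeta|$. The same bound holds for a product of such functions, with respect to the union of their blocks. Splitting off one factor at a time by Lemma~\ref{LD}(c), we find that the characteristic functions of the two laws differ by at most $C|\zeta|^2e^{-g/\xi}$.

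Both laws live on a bounded set of dimension $D\le K\ell^2$. Given a 1-Lipschitz function there, subtract a constant, extend it to a Lipschitz function with bounded support, and convolve it with a Gaussian of width $s\le1$. The convolution changes it by at most $Cs$. By Fourier inversion, the two averages of the smoothed function differ by at most $Cs^{-D-2}e^{-g/\xi}$. Taking $s^{D+3}=e^{-g/\xi}$ proves the claim.

\emph{Step 3: The cavity equations.} By Eq.~(\ref{schur}), $\int F\,dM_{a\to b}=\mathcal N(F)/\mathcal N(1)$, where
\begin{align}
\mathcal N(F)=\Big\langle\mathbb I(S\cap B_b=\emptyset)\sum_{T\subseteq B_a}\lambda^{|T|}(\det\tilde R_T)^\beta F(\tilde R_T^{-1})\Big\rangle_{P^a}.
\end{align}
Let $F$ be 1-Lipschitz with $|F(0)|\le1$. On the event in the indicator, Eq.~(\ref{Rapprox}) lets us replace $\tilde R_T$ by $R_T^{a\to b}$. The indicator is a Lipschitz function of $G^S_{bb}$, because this block is zero on the event and has norm at least $1/m_+$ otherwise. By Eq.~(\ref{Rpos}) the resulting integrand is Lipschitz on the product of the supports. Step 2 then gives
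\begin{align}
\mathcal N(F)=M_{b\to a}(\{0\})\,z_{a\to b}\int F\,d\hat M_{a\to b}+O(\eta).
\end{align}
Since $M_{b\to a}(\{0\})\ge(1+m_+^\beta)^{-\ell}$, we obtain $W(M_{a\to b},\hat M_{a\to b})=O(\eta)$.

\emph{Step 4: Interpolation.} Let a dot denote $\lambda\,d/d\lambda$, so that $N\dot\phi=\langle|S|\rangle$. The Bethe estimate depends on $\lambda$ explicitly and through the marginals. The explicit dependence of $\ln z_a$ contributes
\begin{align}\label{explicit}
\frac1{z_a}\sum_T|T|\lambda^{|T|}\int(\det R^a_T)^\beta\prod_kM_{k\to a}(du_k)=\langle|S\cap B_a|\rangle+\lambda\,O(\eta).
\end{align}
Here we used Steps 1 and 2 again. The factor $\lambda$ appears because the term $T=\emptyset$ has no error.

The marginal $M_{b\to a}$ enters only $z_a$ and $z_{ab}$, and it enters them linearly. By Eq.~(\ref{detid}), $z_a=z_{a\to b}\hat z_{ab}$, where $\hat z_{ab}$ is Eq.~(\ref{zab}) with $\hat M_{a\to b}$ in place of $M_{a\to b}$. The contribution of this marginal is therefore $\int y_{b\to a}\,d\dot M_{b\to a}$, with
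\begin{align}
y_{b\to a}(u')=\int\Delta(u,u')^\beta\Big[\frac{\hat M_{a\to b}(du)}{\hat z_{ab}}-\frac{M_{a\to b}(du)}{z_{ab}}\Big],\qquad\int y_{b\to a}\,dM_{b\to a}=0 .
\end{align}
Replace $x^\beta$ by a smooth function on the real line that agrees with it for $x\ge\Delta_0$. This changes nothing on the supports and defines $y_{b\to a}$ for all $0\preceq u'\preceq I/m_-$. By Step 3, both $y_{b\to a}$ and its gradient are $O(\eta)$ there.

The derivative of an average under $P^a$ is its covariance with $|S|$. The contributions of all the marginals thus add up to a single covariance under $P_\lambda$,
\begin{align}
\sum_{b\to a}\int y_{b\to a}\,d\dot M_{b\to a}=\Cov(Y,|S|),\qquad
Y(S)=\sum_{b\to a}\frac{\mathbb I(S\cap B_a=\emptyset)}{P_\lambda(S\cap B_a=\emptyset)}\,y_{b\to a}(G^S_{bb}).
\end{align}
The denominators are at least $(1+m_+^\beta)^{-\ell}$. Changing one index $l$ affects at most $K$ of the indicators. It changes $G^S$ by the positive rank-one matrix in Eq.~(\ref{rankone}), whose trace is at most $1/m_-$. Hence $\sum_b\|\nabla_lG^S_{bb}\|\le1/m_-$, and $\nabla_lY=O(\eta)$.

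Equation~(\ref{P2}) now gives $\Var Y=N\,O(\eta)^2$ and $\Var|S|\le\kappa\lambda m_+^\beta N$. Together with Eq.~(\ref{explicit}),
\begin{align}
\dot\phi_{\rm B}-\dot\phi=\sqrt\lambda\;O(\eta).
\end{align}
Both $\phi$ and $\phi_{\rm B}$ tend to zero as $\lambda\to0$. Integrating against $d\lambda/\lambda$ over $(0,1]$ completes the proof of Theorem~\ref{T1}.

\subsection{Locality of the free energy}\label{S23}

We prove Theorem~\ref{T2}. By Eq.~(\ref{reg}) we may add a small multiple of the identity and assume that the spectrum lies in $[m_-,m_+]$. Here $d$ is the distance in the interaction graph, with distinct components placed far apart. We have
\begin{align}\label{thermo}
\phi(\A)=\int_0^1\frac{\langle|S|\rangle_\lambda}{N}\frac{d\lambda}{\lambda},\qquad \frac{\langle|S|\rangle_\lambda}{N}\le\lambda m_+^\beta .
\end{align}
It is therefore enough to approximate the density by a local procedure, uniformly in $\lambda\in(0,1]$.

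Put $\theta=1/(2C_0)$, with $C_0$ from Lemma~\ref{LD}(b). One round of the field dynamics \cite{CFYZ} has two stages. First, each index of the current set is deleted independently with probability $\theta$, which leaves a set $V$. Then a new set is drawn from $P_{\theta\lambda}$ conditioned to contain $V$. Let $S_k$ be the result of $k$ rounds started from the empty set. In Appendix~\ref{app:ent} we show that
\begin{align}\label{fd}
\big|\,\mathbb E|S_k|-\langle|S|\rangle_\lambda\big|\le CN(1-\theta^\kappa)^{k/2}.
\end{align}
So the number of rounds needed does not depend on $N$. It remains to make each round local.

The law in the second stage is stationary for a birth and death process. In this process an absent index $i$ is born at rate $\theta\lambda w_i(S)$, and a present index outside $V$ dies at rate one. We define approximate rounds, with results $\tilde S_k$, by starting the process from the thinned set $\tilde V$ and running it for time $r$. In these rounds we also replace $w_i(S)$ by
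\begin{align}
\tilde w_i(S)=w_i\big(S\cap\{l:d(i,l)\le r\}\big).
\end{align}
By Lemma~\ref{LD}(a), $|\tilde w_i-w_i|\le Ce^{-r/\kappa}$.

Couple an exact and an approximate round as follows. Use the same deletion variables, so that $|V\triangle\tilde V|\le|S_k\triangle\tilde S_k|$. Start the exact process in its stationary law, and let the two processes jump together whenever possible. Given $V$ and $\tilde V$, let $h(t)$ be the expected number of disagreements outside $V\triangle\tilde V$. Each of them disappears at rate at least one. New ones appear at total rate at most $\theta\sum_i|w_i(S)-\tilde w_i(\tilde S)|$. Changing $S$ into $\tilde S$ one index at a time and using Lemma~\ref{LD}(b), we get
\begin{align}
h'\le-h+\tfrac12\big(h+|V\triangle\tilde V|\big)+CNe^{-r/\kappa}.
\end{align}
Since $h(0)\le N$, it follows that
\begin{align}\label{couple}
\mathbb E|S_{k+1}\triangle\tilde S_{k+1}|\le2\,\mathbb E|S_k\triangle\tilde S_k|+CNe^{-r/\xi},\qquad\text{so}\qquad
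\mathbb E|S_k\triangle\tilde S_k|\le2^kCNe^{-r/\xi}.
\end{align}
Given $\epsilon'\in(0,1)$, choose $k$ and then $r$ so that the errors in Eqs.~(\ref{fd}) and (\ref{couple}) are at most $\epsilon'N$.

The approximate rounds can be driven by independent Poisson clocks of rate $1+m_+^\beta$, one for each index. An update inspects at most $(K+1)^r$ indices, all within distance $r$. Trace the final state of index $i$ backward through the total time $kr$. Comparison with a branching process shows that the expected number of indices involved is at most $\exp[(1+m_+^\beta)(K+1)^rkr]$. By Markov's inequality there is a radius $\rho$, independent of $\A$ and $\lambda$, such that with probability at least $1-\epsilon'$ they all lie within distance $\rho-r$ of $i$.

Let $\pi_\lambda$ be the probability that the root is finally present when the approximate rounds are run on its $\rho$-neighborhood alone. This is a continuous function of the neighborhood, and its average over the roots is within $3\epsilon'$ of $\langle|S|\rangle_\lambda/N$. By Eq.~(\ref{thermo}), the function $\Phi=\int_{\epsilon'}^1\pi_\lambda\,d\lambda/\lambda$ has error at most $m_+^\beta\epsilon'+3\epsilon'\ln(1/\epsilon')$. This proves Theorem~\ref{T2}.

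\subsection{Regular graphs}\label{S24}

Together the two theorems justify the single homogeneous equation used in Ref.~\cite{RR}. The quasi-Laplacian of a $K$-regular graph has diagonal elements $\Lambda$ and elements $-\gamma/K$ on the links, with $0<\gamma\le\Lambda$.

\begin{corollary}
For $K\ge2$ and $\beta\le1+\sqrt3$, the cavity equations of the quasi-Laplacian have a link-independent solution such that $\phi\to\ln z_a-\frac K2\ln z_{ab}$ along every sequence of $K$-regular graphs that converges locally to the tree.
\end{corollary}

By Theorem~\ref{T2} we may choose the sequence. Take the iterated mod-2 homology covers of the complete graph on $K+1$ nodes. Their girth diverges, and their automorphisms act transitively on directed links. So for $\A+\delta I$ all the exact cavity marginals coincide.

On a finite tree in which each node has at most $K-1$ children, induction from the leaves gives $u\le\bar u:=K/[(K-1)\Lambda]$. By Lemma~\ref{LD}(a), every weak limit of the marginals is supported in $[0,\bar u]$. On this interval $R^{a\to b}\ge1/\bar u$, $R^a\ge0$ and $\Delta\ge0$, while $z_{ab}\ge M(\{0\})\ge[1+(\Lambda+\delta)^\beta]^{-1}$. Hence the update and the Bethe estimate are continuous in the marginal and in $\delta\ge0$. Theorem~\ref{T1} gives the corollary for $\A+\delta I$, and a further subsequence with $\delta\to0$ gives it for $\A$ by Eq.~(\ref{reg}).

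\section{Ordering for every $\beta>2$}\label{S3}

The threshold has a simple origin. Consider two orthonormal bases of $\mathbb R^n$ in generic position. There are $\binom nk^2$ ways to replace $k$ vectors of one basis by $k$ vectors of the other, and the mean squared volume of the result is $\binom nk^{-1}$. This suggests a total weight of about $\binom nk^{2-\beta}$, so that for $\beta>2$ only the two pure bases survive. The following statement is proved in Appendix~\ref{app:haar}.

\begin{lemma}\label{LH}
Let $\beta>2$ and $\epsilon>0$. For all large $n$ there is an orthogonal $n\times n$ matrix $U$ such that the sum of $|\det U'|^{2\beta}$, over all square submatrices $U'$ of sizes $1,\dots,n-1$, is less than $\epsilon$.
\end{lemma}

We use this two-state system to prove Theorem~\ref{T3}.

\subsection{Construction of the matrices}\label{S31}

Set $p=2\beta$ and $\Omega=(6e\,8^p)^{20}$. Take $n\ge7$ and $U$ from Lemma~\ref{LH} with $\epsilon=\Omega^{-2}$. Let $o_i$ be the columns of $I$ for $i\in X=\{1,\dots,n\}$, and the columns of $U$ for $i\in X'=\{n+1,\dots,2n\}$. Multiply the single vector $o_n$ by $\Omega^{1/p}$. With $e_i$ the standard basis of $\mathbb R^{2n}$, define
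\begin{align}
v_i=(t^{1/2}o_i,\;t^{-1/2}e_i)\in\mathbb R^n\oplus\mathbb R^{2n},\qquad
\psi(T)=t^{-n/2}\Big\|\bigwedge_{i\in T}v_i\Big\| .
\end{align}
As $t\to\infty$, $\psi(T)$ tends to zero if $|T|\ne n$, and to $|\det(o_i)_{i\in T}|$ if $|T|=n$. We fix $t$ so large that
\begin{align}\label{gadget}
\psi(X)^p\le2\Omega,\qquad\psi(X')^p\le2,\qquad\sum_{T\ne X,X'}\psi(T)^p\le\Omega^{-1}.
\end{align}

Let $\mathcal H$ be a 6-regular graph with $L$ nodes, and number the links at each node from 1 to 6. Give each node $a$ a copy $v_{a,i}$ of the vectors, in mutually orthogonal spaces. If the link $(ab)$ has number $i$ at $a$ and number $j$ at $b$, replace $v_{a,i}$ and $v_{b,j}$ by the single \emph{shared} vector $v_{a,i}+v_{b,j}$. The other vectors are \emph{private}. Let $\A(\mathcal H)$ be the Gram matrix of these $N=(2n-3)L$ vectors.

This matrix is a sum of copies of the positive definite Gram matrix of the $v_i$, and each index occurs in one or two copies. Its spectrum therefore lies in a fixed interval $[m_-,m_+]\subset(0,\infty)$. As blocks we take the private indices of each node, and each shared index by itself. Distinct shared vectors are orthogonal, so the block graph is $\mathcal H$ with every link subdivided.

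The weight of a configuration is the $p$th power of the norm of the wedge product of its vectors. Expanding the shared vectors produces at most $2^{3L}$ terms. A term assigns a set $T_a\subseteq X\cup X'$ to every node and has norm $t^{nL/2}\prod_a\psi(T_a)$. Hence
\begin{align}\label{expand}
(\det\A_S)^\beta\le t^{\beta nL}\,8^{pL}\sum_{\text{terms of }S}\ \prod_a\psi(T_a)^p .
\end{align}
For a given term let $\mathcal I=\{a:T_a=X\}$ and $\mathcal J=\{a:T_a\ne X,X'\}$. A shared vector is assigned to only one end of its link, so $\mathcal I$ is an independent set of $\mathcal H$.

Call $S$ \emph{light} if all its terms have $|\mathcal I|-|\mathcal J|\le0.45L$. The sets $T_a$ determine $S$, and there are at most $3^L$ pairs $(\mathcal I,\mathcal J)$. By Eq.~(\ref{gadget}), the products in Eq.~(\ref{expand}) with a given pair add up to at most $2^L\Omega^{|\mathcal I|-|\mathcal J|}$. With our choice of $\Omega$,
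\begin{align}\label{light}
\sum_{S\text{ light}}(\det\A_S)^\beta\le t^{\beta nL}(6\cdot8^p)^L\Omega^{0.45L}=e^{-L}\,t^{\beta nL}\Omega^{L/2}.
\end{align}

If $\mathcal H$ is bipartite there is a much heavier configuration. Select all the shared vectors, the private vectors from $X$ on one side, and the vectors from $X'$ on the other side. Projecting on the components $\mathbb R^n$ can only reduce the volume. The projected vectors form a square block-triangular matrix, and its determinant gives
\begin{align}\label{heavy}
Z\ge t^{\beta nL}\Omega^{L/2}\qquad(\mathcal H\text{ bipartite}).
\end{align}

\subsection{Two graphs with the same neighborhoods}\label{S32}

Lubotzky, Phillips and Sarnak \cite{LPS} constructed connected nonbipartite 6-regular graphs $\mathcal H_j$ of diverging girth, whose adjacency eigenvalues other than 6 have modulus at most $2\sqrt5$. Let $\mathcal H'_j$ be the bipartite double cover of $\mathcal H_j$, with the numbering of the links lifted to it. We take $\A_j=\A(\mathcal H_j)$ and $\A'_j=\A(\mathcal H'_j)$.

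For fixed $r$ and large $j$, the two matrices have the same law of $r$-neighborhoods. Only finitely many $r$-neighborhoods can occur, so after passing to a subsequence both sequences converge locally to the same limit.

Consider an independent set of $\mathcal H'_j$ that occupies fractions $x_1$ and $x_2$ of the two sides. The expander mixing inequality gives $9x_1x_2\le5(1-x_1)(1-x_2)$, that is,
\begin{align}
(x_1+x_2)^2-(x_1-x_2)^2\le5(1-x_1-x_2).
\end{align}
It follows that
\begin{align}\label{mix}
|x_1-x_2|\le\tfrac12\quad\Longrightarrow\quad\tfrac12(x_1+x_2)<0.45 .
\end{align}

An independent set of $\mathcal H_j$ lifts to one with $x_1=x_2$. So every configuration of $\A_j$ is light. Comparing Eqs.~(\ref{light}) and (\ref{heavy}),
\begin{align}
\phi(\A'_j)-\phi(\A_j)\ge\frac1{2n-3}.
\end{align}

It remains to prove long-range order for $\A'_j$. Let $L$ now be the number of nodes of $\mathcal H'_j$. Define the staggered density $\mathcal M=\sum_a\pm c_{a,n}$, where the sign is given by the side of $a$ and $c_{a,n}$ refers to the private vector $v_{a,n}$.

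Every configuration with $|\mathcal M|\le L/8$ is light. Indeed, for a term with $|\mathcal J|>L/8$ we have $|\mathcal I|-|\mathcal J|\le L/2-L/8$. For a term with $|\mathcal J|\le L/8$, the parts of $\mathcal I$ on the two sides differ in size by at most $|\mathcal M|+|\mathcal J|\le L/4$, and Eq.~(\ref{mix}) applies. Therefore
\begin{align}
P(|\mathcal M|\le L/8)\le e^{-L}.
\end{align}
Exchanging the two sheets of the cover preserves $P$ and changes the sign of $\mathcal M$. Hence $\langle\mathcal M\rangle=0$ and $\Var\mathcal M\ge L^2/128$. The covariance matrix of the $\sigma_i$ then has an eigenvalue of at least $L/32$, so
\begin{align}
\chi_{SG}\ge\frac{(L/32)^2-N}{2N},\qquad N=(2n-3)L .
\end{align}
This completes the proof of Theorem~\ref{T3}.

\section{Conclusion and Discussion}\label{S4}

For sparse positive matrices of bounded norm, the free energy of principal minors is a local quantity precisely for $\beta\le2$. In this range the cavity method needs no diagonal dominance: with the spectrum bounded away from zero, its error is exponentially small in the girth. The matrices $\A'_j$ built for a given $\beta>2$ have long-range order at that $\beta$, while Eq.~(\ref{chi}) bounds their susceptibilities at all powers up to two. Positive matrices can therefore have an ordering transition arbitrarily close to $\beta=2$. For DD matrices of bounded norm no such transition occurs up to $1+\sqrt3$, which confirms in part the explanation suggested in Ref.~\cite{RR}.

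The results have limits. We have not shown that the free energy is analytic in the admissible range, that the cavity equations have a unique solution, or that population dynamics converges. Theorem~\ref{T3} rules out predictions that depend only on the local tree, but not the choice of different cavity solutions on different graphs. Its matrices are tree-like at the level of blocks, whose size depends on $\beta$. For blocks of size one and large girth, the range of Theorem~\ref{T1} may be larger.

We also do not claim that $1+\sqrt3$ is optimal for DD matrices, although Appendix~\ref{app:DD} shows that the present argument stops before $2.78$. Another question is whether for $\beta<2$ the susceptibilities have a bound that does not depend on $\|\A\|$. Such a bound would reach the limit of large multiples of a projection, which describes pure states of free fermions.

\appendix

\section{The Poincar\'e inequality}\label{app:P}

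We prove Lemma~\ref{LP}. The argument is the Bochner-type method of Chen and Liu (Theorem 1.14 of Ref.~\cite{CL}), written out for our weights. By continuity we may assume that $\A$ is positive definite.

Put $(\tau,\tilde\A)=(\beta,I)$ if $\beta\le1$, and $(\tau,\tilde\A)=(\beta-1,\A)$ otherwise. The weight of $S$ is $\mu(S)\nu(S)$, with
\begin{align}
\mu(S)=(\det\A_S)^\tau\prod_{i\in S}\lambda_i,\qquad\nu(S)=\det\tilde\A_S .
\end{align}
Let $\tilde G^S$ be the padded inverse of $\tilde\A_S$. Consider the reversible process in which $i\notin S$ is born at rate $b_i=\mu(S\cup i)/\mu(S)$, and $i\in S$ dies at rate $\nu(S\setminus i)/\nu(S)=\tilde G^S_{ii}$. Its generator is $\mathcal L=\sum_i\mathcal L_i$, and
\begin{align}
-\langle F\mathcal LF\rangle=\sum_i\langle\tilde G^S_{ii}(\nabla_iF)^2\rangle .
\end{align}

Fix $i\ne j$ and a set $S$ that contains neither. Label the sets $S$, $S\cup i$, $S\cup j$, $S\cup\{i,j\}$ by $0,i,j,ij$. Put $x=F_i-F_0$, $y=F_j-F_0$, $x'=F_{ij}-F_j$ and $y'=F_{ij}-F_i$. The sum of $\mu\nu\,\mathcal L_iF\,\mathcal L_jF$ over the four sets is
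\begin{align}
\frac{\nu_0\mu_i\mu_j}{\mu_0}\,xy+\frac{\mu_{ij}\nu_i\nu_j}{\nu_{ij}}\,x'y'-\mu_{ij}\nu_0\,(xy'+x'y).
\end{align}
Since $x'-x=y'-y$, we have $xy'+x'y\le xy+x'y'$. So the sum is at least
\begin{align}
\nu_0\Big(\frac{\mu_i\mu_j}{\mu_0}-\mu_{ij}\Big)xy+\mu_{ij}\Big(\frac{\nu_i\nu_j}{\nu_{ij}}-\nu_0\Big)x'y' .
\end{align}
We sum over $S,i,j$, add the terms with $i=j$, and use Jacobi's identity for the second bracket. The result is
\begin{align}\label{bochner}
\langle(\mathcal LF)^2\rangle\ge\Big\langle\sum_{i,j\notin S}Q_{ij}\,b_ib_j\nabla_iF\nabla_jF+\sum_{i,j\in S}(\tilde G^S_{ij})^2\nabla_iF\nabla_jF\Big\rangle,
\end{align}
where, with $\A'$ the Schur complement of $\A_S$ in $\A$,
\begin{align}\label{Q}
Q_{ij}=1-\Big(1-\frac{(A'_{ij})^2}{A'_{ii}A'_{jj}}\Big)^\tau .
\end{align}

For $\tau\le1$ the series of $1-(1-x)^\tau$ has nonnegative coefficients, so $Q\succeq0$ by the Schur product theorem. For DD matrices and $\tau\le\sqrt3$, the same conclusion is proved in Appendix~\ref{app:DD}. Thus the first sum in Eq.~(\ref{bochner}) is nonnegative.

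On $\mathbb R^S$, the entrywise product of $\tilde G^S$ with $\tilde G^S-I/\|\tilde\A\|$ is positive semidefinite. So the second sum is at least $\|\tilde\A\|^{-1}\sum_i\tilde G^S_{ii}(\nabla_iF)^2$. Applied to eigenfunctions, Eq.~(\ref{bochner}) shows that the spectral gap of the irreducible generator $\mathcal L$ is at least $1/\|\tilde\A\|$. Hence
\begin{align}
\Var F\le\|\tilde\A\|\sum_i\langle\tilde G^S_{ii}(\nabla_iF)^2\rangle .
\end{align}

For $\beta\le1$ this contains both claims. For $\beta>1$, Eq.~(\ref{P2}) follows from $G^S_{ii}\le c_i/m_-$. To get Eq.~(\ref{P1}), fix all indices except $i$ and put $s=\det\A_{S\cup i}/\det\A_{S\setminus i}$. The conditional mean of $G^S_{ii}$ under $P$ is $s^{\beta-1}/(1+s^\beta)\le1$, and $\nabla_iF$ does not depend on $c_i$.

\section{Diagonally dominant matrices}\label{app:DD}

We show that the matrix $Q$ of Eq.~(\ref{Q}) is positive semidefinite if $\A'$ is DD and $\tau\le\sqrt3$. Let $\Psi(x)=1-(1-x)^{\sqrt3}$ on $[0,1]$. We need two inequalities,
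\begin{align}\label{Psi}
\Psi(xy)\le\Psi(x)\Psi(y),\qquad\Psi(x)^2\le3x^2-2x^3 .
\end{align}

For the first, note that
\begin{align}
\frac{\Psi(x)}{x\Psi'(x)}=\int_0^1\Big(\frac{1-sx}{1-x}\Big)^{\sqrt3-1}ds
\end{align}
increases with $x$. So $x\Psi'(x)/\Psi(x)$ decreases, and $\Psi(xy)/\Psi(x)$ is nondecreasing in $x$. Its value at $x=1$ is $\Psi(y)$.

For the second, let $k(x)=1-x\sqrt{3-2x}$, which satisfies $k(x)(1+x\sqrt{3-2x})=(1-x)^2(1+2x)$. For $0\le x<1$,
\begin{align}
-(1-x)\frac{k'(x)}{k(x)}=\frac{3[x+(3-2x)^{-1/2}]}{1+2x}\ge\sqrt3\,\frac{1+(\sqrt3+\frac13)x}{1+2x}\ge\sqrt3 .
\end{align}
Integration gives $k(x)\le(1-x)^{\sqrt3}$, which is the claim.

Now put $q_{ij}=|A'_{ij}|/A'_{ii}$ for $j\ne i$, so that $\sum_{j\ne i}q_{ij}\le1$. Draw three independent labels, each equal to $j$ with probability $q_{ij}$. The probability that $j$ appears at least twice is $3q_{ij}^2-2q_{ij}^3$, and these events are disjoint for different $j$. Hence $\sum_{j\ne i}\Psi(q_{ij})^2\le1$. Since $0\le Q_{ij}\le\Psi(q_{ij}q_{ji})\le\Psi(q_{ij})\Psi(q_{ji})$, every real vector $x$ satisfies
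\begin{align}
\Big|\sum_{i\ne j}Q_{ij}x_ix_j\Big|\le\sum_ix_i^2\sum_{j\ne i}\Psi(q_{ij})^2\le\sum_ix_i^2 .
\end{align}
As $Q_{ii}=1$, this proves $Q\succeq0$.

The exponent $\sqrt3$ is nearly the best possible in this statement. For the Laplacian of a path with three nodes, $Q$ has the eigenvalue $1-\sqrt2(1-2^{-\tau})$. It is negative for $\tau>\log_2(2+\sqrt2)\approx1.772$, and it stays negative when a small multiple of the identity is added to the Laplacian.

\section{Decay of correlations}\label{app:decay}

We prove Lemma~\ref{LD}. Part (a) is the usual decay of the inverse of a sparse matrix \cite{DMoS}. On $\mathbb R^S$ we have $G^S=m_+^{-1}\sum_{k\ge0}(I-\A_S/m_+)^k$. The terms with $k\ge r$ have total norm at most $e^{-r/\kappa}/m_-$. Row $i$ of the remaining terms is supported at distance less than $r$ from $i$, and it depends only on the part of $S$ there. This proves (a), and also
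\begin{align}\label{tail}
\sum_{l:\,d(i,l)\ge r}(G^S_{il})^2\le Ce^{-2r/\kappa}.
\end{align}

For (b) we use the formulas for the inverse of a bordered matrix,
\begin{align}\label{rankone}
\nabla_lG^S_{ij}=\frac{G^{S\cup l}_{il}\,G^{S\cup l}_{jl}}{G^{S\cup l}_{ll}},\qquad\quad
G^{S\cup l}_{il}=-(G^S\A)_{il}\,G^{S\cup l}_{ll}\quad(l\notin S,\ l\ne i).
\end{align}
Here $1/m_+\le G^{S\cup l}_{ll}\le1/m_-$. The matrix $\A$ has range one and norm at most $m_+$, so Eq.~(\ref{tail}) also holds with $G^{S\cup l}_{il}$ in place of $G^S_{il}$. If $d(i,j)=0$, the Cauchy--Schwarz inequality gives $\sum_{l:d(i,l)\ge r}|\nabla_lG^S_{ij}|\le Ce^{-2r/\kappa}$. Summing over $r$ proves the first claim.

For $i\ne l$, the quantity $\nabla_l\ln w_i=\beta\nabla_l\nabla_i\ln\det\A_S$ is symmetric in $i$ and $l$. Therefore $|\nabla_lw_i(S)|\le C|\nabla_iG^{S\cup l}_{ll}|$, while $\nabla_lw_l=0$. The second claim now follows from the first.

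For (c), let $\mathcal T_t$ be the semigroup of the process with birth rates $\lambda_iw_i$ and death rates one. Its Dirichlet form is $\mathcal E(F,F')=\sum_l\langle c_l\nabla_lF\nabla_lF'\rangle$, and by Eq.~(\ref{P2}) its gap is at least $1/\kappa$. We have
\begin{align}\label{covsplit}
\Cov(F,F')=\int_0^{t_0}\mathcal E(F,\mathcal T_tF')\,dt+\Cov(F,\mathcal T_{t_0}F').
\end{align}
The last term has modulus at most $\kappa e^{-t_0/\kappa}\|F\|_J\|F'\|_{J'}$.

Give index $l$ the weight $\omega_l=e^{-d(l,J')/\kappa}$, so that $|\nabla_lF'|\le\|F'\|_{J'}\,\omega_l$ and $\omega_i\le e^{d(i,l)/\kappa}\omega_l$. Couple two copies of the process so that they jump together whenever possible. By (b), the expected total weight of their disagreements grows at most by a factor $e^{C_0t}$. Hence $|\nabla_l\mathcal T_tF'|\le\|F'\|_{J'}e^{C_0t}\omega_l$, and
\begin{align}
|\mathcal E(F,\mathcal T_tF')|\le\|F\|_J\|F'\|_{J'}\,e^{C_0t-d(J,J')/\kappa}.
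\end{align}
Taking $t_0=d(J,J')/(2\kappa C_0)$ in Eq.~(\ref{covsplit}) proves (c). Complex functions are treated through their real and imaginary parts.

\section{Entropy contraction of the field dynamics}\label{app:ent}

We derive Eq.~(\ref{fd}) by the method of Refs.~\cite{AJKPV,CE}. Write $\mathcal D$ for relative entropy. Let $p_i$ be the presence probabilities under $P_\lambda$, and $q_i$ those under any other law $\nu$. We first show that
\begin{align}\label{EI}
\frac12\sum_i(q_i-p_i)^2\le\sum_i\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big)\le\kappa\,\mathcal D(\nu\|P_\lambda).
\end{align}
By continuity we may assume here and below that $\nu$ has full support.

Let $\Gamma(q)$ be the Legendre transform of $h\mapsto\ln\langle e^{\sum_ih_ic_i}\rangle_\lambda$. Then $\Gamma(q)\le\mathcal D(\nu\|P_\lambda)$. The Hessian of $\Gamma$ at $q\in(0,1)^N$ is the inverse covariance matrix for the fugacities that produce the marginals $q$. By Eq.~(\ref{P2}) it is at least $\kappa^{-1}\mathrm{diag}(1/q_i)$. The middle expression in Eq.~(\ref{EI}) has Hessian $\mathrm{diag}(1/q_i)\succeq I$. Both functions vanish with their gradients at $q=p$, so Eq.~(\ref{EI}) follows.

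Give each index of $S$ an independent uniform time in $[0,1]$, and let $V_t$ be the set of those with time at most $t$. Denote the law of $V_t$ by $\nu_t$ when $S$ has law $\nu$, and by $\bar\nu_t$ when $S$ has law $P_\lambda$. In the second case, the posterior of $S$ given $V_t=V$ is $P_{(1-t)\lambda}$ conditioned to contain $V$. Off $V$ this is the Gibbs measure of a Schur complement, so Eq.~(\ref{EI}) applies to it.

Let $q_i(V)$ and $p_i(V)$ be the two posterior presence probabilities of $i\notin V$. Under $\nu$, index $i$ joins $V_t$ at rate $q_i(V)/(1-t)$, and $\nu_t(V\cup i)/\nu_t(V)=t\,q_i(V)/(1-t)$. The same holds for $\bar\nu_t$ with $p_i(V)$. Differentiating, we get
\begin{align}
\frac{d}{dt}\mathcal D(\nu_t\|\bar\nu_t)&=\frac1{1-t}\sum_V\nu_t(V)\sum_{i\notin V}\Big(q_i(V)\ln\frac{q_i(V)}{p_i(V)}-q_i(V)+p_i(V)\Big)\nonumber\\
&\le\frac{\kappa}{1-t}\big[\mathcal D(\nu\|P_\lambda)-\mathcal D(\nu_t\|\bar\nu_t)\big].
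\end{align}
The inequality uses Eq.~(\ref{EI}) and the chain rule for relative entropy. Integrating from $0$ to $t=1-\theta$ gives $\mathcal D(\nu_t\|\bar\nu_t)\le(1-\theta^\kappa)\mathcal D(\nu\|P_\lambda)$.

The second stage of a round maps $\bar\nu_t$ back to $P_\lambda$ and cannot increase relative entropy. So each round contracts the relative entropy by the factor $1-\theta^\kappa$. Its initial value is $-\ln P_\lambda(\emptyset)\le N\ln(1+m_+^\beta)$. Equation~(\ref{fd}) follows from Eq.~(\ref{EI}) and the Cauchy--Schwarz inequality.

\section{Minors of a random orthogonal matrix}\label{app:haar}

We prove Lemma~\ref{LH} by taking $U$ from the Haar measure. Let $U_k$ be its upper left $k\times k$ corner. A standard Gaussian $n\times k$ matrix has the law of the first $k$ columns of $U$ times an independent triangular matrix. The squared determinant of the triangular factor is a product of independent chi-square variables with $n-k+1,\dots,n$ degrees of freedom. For the top $k\times k$ block of the Gaussian matrix, the degrees are $1,\dots,k$.

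Let $\mathsf m_j$ be the $\beta$th moment of a chi-square variable with $j$ degrees of freedom, and put $s=\lceil\beta\rceil$. Comparison with the first and the $s$th moments gives $j^\beta\le\mathsf m_j\le(j+2s)^\beta$. Hence
\begin{align}
\mathbb E|\det U_k|^{2\beta}=\prod_{j=1}^k\frac{\mathsf m_j}{\mathsf m_{n-k+j}}\le\binom nk^{-\beta}\binom{k+2s}{k}^{\beta}.
\end{align}
All $k\times k$ submatrices have the same law, and complementary minors of an orthogonal matrix have equal moduli. The expectation of the sum in Lemma~\ref{LH} is therefore at most
\begin{align}
2\sum_{1\le k\le n/2}\binom nk^{2-\beta}\binom{k+2s}{k}^{\beta}.
\end{align}
For $\beta>2$ each term tends to zero as $n\to\infty$. Since $\binom nk\ge2^k$ in this range and the last factor grows only polynomially in $k$, the sum tends to zero by dominated convergence. So for large $n$ some $U$ has the required property.

\begin{thebibliography}{99}
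\bibitem{KT} A. Kulesza and B. Taskar, Determinantal point processes for machine learning, Found. Trends Mach. Learn. \textbf{5}, 123 (2012).
\bibitem{NRR} M. N. Najafi, A. Ramezanpour, and M. A. Rajabpour, A field theory representation of sum of powers of principal minors and physical applications, arXiv:2403.09874 (2024).
\bibitem{RR} A. Ramezanpour and M. A. Rajabpour, Statistical physics of principal minors: Cavity approach, arXiv:2405.19904 (2024).
\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, Proc. STOC (2019).
\bibitem{CCCYZ} X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang, Rapid mixing on random regular graphs beyond uniqueness, arXiv:2504.03406 (2025).
\bibitem{CL} X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724 (2026).
\bibitem{Ohsaka} N. Ohsaka, Some inapproximability results of MAP inference and exponentiated determinantal point processes, arXiv:2109.00727 (2021).
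\bibitem{MR} A. Montanari and M. Ren, Free energy of Ising models under a spectral condition, arXiv:2608.06500 (2026).
\bibitem{CP} A. Coja-Oghlan and W. Perkins, Belief propagation on replica symmetric random factor graph models, Ann. Inst. Henri Poincar\'e D \textbf{5}, 211 (2018).
\bibitem{DMS} A. Dembo, A. Montanari, and N. Sun, Factor models on locally tree-like graphs, Ann. Probab. \textbf{41}, 4162 (2013).
\bibitem{CFYZ} X. Chen, W. Feng, Y. Yin, and X. Zhang, Rapid mixing of Glauber dynamics via spectral independence for all degrees, Proc. FOCS (2021).
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, Entropic independence I, arXiv:2106.04105 (2021).
\bibitem{CE} Y. Chen and R. Eldan, Localization schemes: A framework for proving mixing bounds for Markov chains, Proc. FOCS (2022).
\bibitem{DFJ} M. Dyer, A. Frieze, and M. Jerrum, On counting independent sets in sparse graphs, SIAM J. Comput. \textbf{31}, 1527 (2002).
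\bibitem{SS} A. Sly and N. Sun, Counting in two-spin models on $d$-regular graphs, Ann. Probab. \textbf{42}, 2383 (2014).
\bibitem{BS} I. Benjamini and O. Schramm, Recurrence of distributional limits of finite planar graphs, Electron. J. Probab. \textbf{6}, no. 23 (2001).
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, Ramanujan graphs, Combinatorica \textbf{8}, 261 (1988).
\bibitem{DMoS} S. Demko, W. F. Moss, and P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. \textbf{43}, 491 (1984).
\end{thebibliography}

\end{document}
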